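# Kernel estimation of Sobol' indices for bounded tame codes: rate √n at every order with rational powers, only up to order four with real powers

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Setting
3. Central limit theorem
4. Lower bound for real powers
5. A kernel matching the lower bound

A. Proof of the results

## 1 Introduction

A numerical code turns independent random inputs $V_1,\dots,V_p$ into an output $Y=g(V_1,\dots,V_p)$. Sensitivity analysis asks what share of the variability of $Y$ is due to a group $X$ of $d$ inputs. The usual answer is the Sobol' index of order $d$ [16],
$$S^X=\frac{T-\mathbb E[Y]^2}{\operatorname{Var}(Y)},\qquad T=\mathbb E\big[\mathbb E[Y|X]^2\big],$$
in which only $T$ is hard to estimate.

Pick Freeze estimators reach the rate $\sqrt n$ under a moment assumption [9], but they need a dedicated design. With a plain i.i.d. sample, regularity comes into play. The nearest neighbor estimator of [7] has a negligible bias for $d\le3$. Building on [10], Da Veiga, Gamboa, Klein, Lagnoux and Prieur [5] introduced a kernel U-statistic in which a signed kernel removes the bias and a mirror transformation handles the boundary. They obtain a central limit theorem at any order when the regression function and the known density of $X$ are Hölder with exponent $\alpha>d/2$. On Hölder balls, the critical exponent is known to be $d/4$ [14]. One-step estimators, such as [6, Theorem 2.4], require instead a regression estimate with error $o_P(n^{-1/4})$.

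Actual codes contain tests, thresholds, absolute values and roots. Their regression functions have jumps and cusps at unknown places, and so have no useful Hölder exponent. Remark 3.2 of [5] allows finitely many regular pieces by adding mirrors, whose positions must then be known. A numerical failure of kernel estimators on a discontinuous code is reported in [4, Section 4.2.2].

In this paper we determine how far signed kernels can go for such codes. We call a code *tame* if it is built from finitely many arithmetic operations, branchings and analytic functions on compact sets, followed by powers and logarithms (see Section 2.2). We assume that the code is bounded, and that the input densities are known, bounded and compactly supported, with tame square roots. We prove three results.

- If the powers are rational, one explicit sequence of kernels gives the central limit theorem of [5] **for every tame code and at every order**. No mirror, no Hölder regularity and no lower bound on the densities is needed.
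- If real powers are allowed, this becomes **impossible from order five on**, in mean square, for every estimator of $T$ that is quadratic in the outputs. No such estimator has error $O(n^{-\rho})$ at every code if $\rho$ exceeds an explicit number $\rho_d<1/2$. For instance $\rho_5\approx0.466$.
- This bound is sharp. With real powers, a kernel estimator satisfies the central limit theorem for $d\le4$, and any exponent below $\rho_d$ is attained for $d\ge5$.

As for the central limit theorem of [5], the code is fixed while $n\to\infty$, and no uniformity in the code is claimed. The lower bound does not cover nonquadratic estimators.

Several ideas are borrowed. Combining bandwidths is Richardson extrapolation, or the generalized jackknife [15], and it was used in [12] to remove boundary bias for smooth densities. Our bias expansion comes from the integration theory of tame functions [2, 3]. Lower bounds for quadratic rules were studied in [1]. A bias-variance trade-off was solved through a maximum principle for holomorphic functions in [13], for another problem. We have not found any of the three results in the literature.

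Section 2 defines the estimator and the codes. Sections 3, 4 and 5 state the three results in turn. The proofs are gathered in Appendix A, which ends with the construction of the optimal kernel.

## 2 Setting

### 2.1 Model and purpose

Let $X=(V_1,\dots,V_d)$, $W=(V_{d+1},\dots,V_p)$ and $g_1(x)=\mathbb E[Y|X=x]$. We observe $n$ independent copies $(X_j,Y_j)$ of $(X,Y)$. The densities of $X$ and $W$ are $f_X$ and $f_W$.

Let $k_t=(2t)^{-d}\mathbf 1_{[-t,t]^d}$ be the box kernel with bandwidth $t$. Let $\mu$ be a finite signed measure on $(0,\infty)$ with total mass one and $\int t^{-d/2}d|\mu|<\infty$. We set $K_\mu=\int k_t\,d\mu(t)$ and
$$T_{n,\mu}=\binom n2^{-1}\sum_{j<j'}\frac{Y_jY_{j'}\,K_\mu(X_j-X_{j'})}{\sqrt{f_X(X_j)f_X(X_{j'})}}.\tag{1}$$
This is the estimator of [5] without the mirror and with a symmetric normalization. We also put
$$\bar Z_n=\frac2n\sum_{j=1}^n\big(Y_jg_1(X_j)-T\big),\qquad\tau^2=\operatorname{Var}(Yg_1(X)).$$

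### 2.2 Notation and assumptions

A function is *globally subanalytic* if it is definable in the structure $\mathbb R_{\rm an}$ [8]. This includes every function computed by finitely many arithmetic operations, radicals, comparisons, branchings, and calls to functions that are analytic near a compact set containing their argument.

For a subfield $\mathbb K$ of $\mathbb R$, let $\mathcal P_{\mathbb K}$ be the real algebra generated by the globally subanalytic functions, together with $\log\phi$ and $\phi^\theta$ for $\theta\in\mathbb K$ and $\phi>0$ globally subanalytic. These are the *power-constructible* functions of [2]. Note that comparisons may only involve globally subanalytic quantities.

- **(A1)** The inputs are independent, and $V_i$ has a known density $f_{V_i}$ supported in a compact interval. The function $g$ is bounded. We write $\mathcal D$ for the product of the first $d$ intervals.
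- **(A2)$_{\mathbb K}$** The functions $g$ and $\sqrt{f_{V_i}}$, extended by zero, are bounded and belong to $\mathcal P_{\mathbb K}$.
- **(A3)** The restriction of $g_1\sqrt{f_X}$ to $\mathcal D$ is Hölder with exponent $\alpha>d/2$.

Assumption (A2)$_{\mathbb Q}$ covers the Ishigami function, Sobol's $g$-function, and failure indicators $\mathbf 1_{\{G>0\}}$ with $G$ globally subanalytic. The inputs may be uniform, triangular, truncated Gaussian, or Beta with any rational parameters $\ge1$. Assumption (A3) holds in the standard case of [5, Remark 3.2.1] when $\alpha>d/2$.

The constant $C$ may change from line to line and may depend on the model, but never on $n$.

## 3 Central limit theorem

Let $\mathbb K$ be countable, for instance $\mathbb K=\mathbb Q$. Fix a sequence $(s_i)_{i\ge1}$ in $\mathbb K\cap[1,\infty)$ that takes each value of this set infinitely often. For $n\ge3$, put $N=\lfloor\sqrt{\log n}\rfloor$ and $h_n=(9^Nn^{-1}\log n)^{1/d}$. Define weights $w_k$ and a measure $\mu_n$ by
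$$\prod_{i=1}^N\frac{2^{s_i}-z}{2^{s_i}-1}=\sum_{k=0}^Nw_kz^k,\qquad\mu_n=\sum_{k=0}^Nw_k\,\delta_{2^kh_n}.\tag{2}$$
The estimator is thus a fixed linear combination of $N+1$ box kernel estimators.

**Theorem 3.1.** *Let $d\ge1$ and let $\mathbb K$ be countable. Assume (A1), and either (A2)$_{\mathbb K}$ or (A3). With $\mu_n$ given by (2),*
$$n\,\mathbb E\big[(T_{n,\mu_n}-T-\bar Z_n)^2\big]\to0,\qquad\text{hence}\qquad\sqrt n\,(T_{n,\mu_n}-T)\xrightarrow{\ \mathcal L\ }\mathcal N(0,4\tau^2).$$

The proof is in Appendix A.1. The delta method then gives the behavior of the index.

**Corollary 3.2.** *Assume also that $\operatorname{Var}(Y)>0$. Let $\widehat S^X$ be obtained by plugging $T_{n,\mu_n}$ and the empirical mean and variance into the definition of $S^X$. Then $\sqrt n(\widehat S^X-S^X)$ converges to a centered Gaussian law with variance*
$$\operatorname{Var}\big(2Yg_1(X)-2(1-S^X)\mathbb E[Y]\,Y-S^XY^2\big)\big/\operatorname{Var}(Y)^2.$$

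**Remark 3.3.**

1. Vanishing polynomial moments, as required in [5], do not suffice. Let $X$ be uniform on $[0,1]^d$, $d\ge2$, and let $g_1$ be the indicator of a ball interior to $[0,1/2]^d$. The bias in [5] is then $-ch\int|u|K(u)du+O(h^2)$ with $c>0$. Unless this integral vanishes, the condition $nh^d\to\infty$ makes the bias much larger than $n^{-1/2}$.
2. The variance can be lowered. Let $\hat q$ be the square of a consistent histogram estimate of $g_1$, built on $o(n)$ separate observations, and subtract $\frac2n\sum_j(\hat q(X_j)-\int\hat qf_X)$ from the estimator. Given $\hat q$, this differs from $\frac2n\sum_j(g_1(X_j)^2-T)$ by a centered term of variance $o_P(1/n)$. The limit variance becomes $4\mathbb E[g_1(X)^2\operatorname{Var}(Y|X)]$. This is at most $\operatorname{Var}(g_1(X)(2Y-g_1(X)))$, the efficiency bound for an unknown density.
3. The sample size from which the relevant exponents appear in (2) depends on the code and may be very large.

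## 4 Lower bound for real powers

Theorem 3.1 cancels the exponents one at a time, which is no longer possible when $\mathbb K=\mathbb R$. We show that no other quadratic construction succeeds when $d\ge5$.

An estimator is *quadratic* if it has the form
$$\widehat T_n=A_0+\sum_jA_jY_j+\sum_{j\le j'}A_{jj'}Y_jY_{j'},\tag{3}$$
where the coefficients are arbitrary measurable functions of $(X_1,\dots,X_n)$. This includes (1), the estimator of [5] with any kernel and any mirrors, and nearest neighbor estimators. It also includes plug-in and one-step estimators based on linear smoothers that are not tuned on the outputs.

Define $\beta\in(0,\pi/2)$ and $z_d\in(0,1)$ by
$$\beta+\sin\beta=\frac\pi2\,\frac{d+2}{d+1},\qquad z_d\sin\beta+\arctan(z_d\tan\beta)=\frac\pi2\,\frac d{d+1},$$
and set
$$\rho_d=\frac1\pi\left(\arccos z_d+\arctan\frac{\cos\beta\,\sqrt{1-z_d^2}}{z_d}\right).\tag{4}$$

**Proposition 4.1.** *We have $\rho_d>1/2$ for $d\le4$ and $\rho_d<1/2$ for $d\ge5$. Moreover $\sqrt d\,\rho_d$ has a finite positive limit.*

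Numerically, $\rho_4\approx0.506$, $\rho_5\approx0.466$ and $\rho_{10}\approx0.352$.

**Theorem 4.2.** *Let $d\ge5$ and $\rho>\rho_d$. Let $X$ be uniform on $[0,1]^d$ and $W$ uniform on $[-1,1]$. For any sequence of quadratic estimators, there is a fixed code $g(x,w)$ satisfying (A2)$_{\mathbb R}$ such that*
$$\limsup_{n\to\infty}\ n^{\rho}\,\mathbb E\big[(\widehat T_n-T)^2\big]^{1/2}=\infty.$$

These two statements are proved in Appendices A.2 and A.3. The codes used there are simple: their regression function is a combination of at most two real powers of $(1-16|x-c|^2)_+$.

The conclusion passes to the plug-in estimator $\widehat S^X$ built on $\widehat T_n$. Indeed, $\widehat T_n$ is recovered from $\widehat S^X$ and the empirical mean and variance, which are bounded and converge at rate $\sqrt n$.

## 5 A kernel matching the lower bound

**Theorem 5.1.** *Let $d\ge1$ and $\eta>0$. There are measures $\mu_n$, depending only on $(n,d,\eta)$, such that every model satisfying (A1) and (A2)$_{\mathbb R}$ has*
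$$\mathbb E\big[(T_{n,\mu_n}-T-\bar Z_n)^2\big]^{1/2}\le Cn^{-\rho_d+\eta}.$$
*For $d\le4$ and $\eta<\rho_d-1/2$, the conclusions of Theorem 3.1 and Corollary 3.2 therefore hold. For $d\ge5$, the root mean squared error is $O(n^{-\rho_d+\eta})$.*

For $d\ge5$, $\rho_d$ is thus the supremum of the exponents that quadratic estimators can reach on all these models. We do not know whether it is attained. For comparison, the error bound (5) below gives only the exponent $2/(d+2)$ for a single box kernel. The kernel of Theorem 5.1 is constructed in Appendix A.4 and, unlike (2), is not given in closed form.

The origin of (4) can be read from the Mellin transform $M(s)=\int t^sd\mu(t)$. The degenerate part of the U-statistic is governed by $M$ on the line $\Re s=-d/2$, and its linear part by $M$ on the line $\Re s=1/2$. The bias is governed by $M$ on the half-line $[1,\infty)$. Since $M(0)=1$, the three cannot all be small, and $\rho_d$ is the value of the resulting obstacle problem.

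## A Proof of the results

### A.1 Proof of Theorem 3.1

Let $\varphi=g_1\sqrt{f_X}$, extended by zero, so that $T=\|\varphi\|_2^2$. Define
$$\gamma(t)=\frac12\int k_t(u)\,\|\varphi(\cdot+u)-\varphi\|_2^2\,du.$$

**Lemma A.1.** *Under (A1), with $C$ independent of $\mu$,*
$$\mathbb E\big[(T_{n,\mu}-T-\bar Z_n)^2\big]^{1/2}\le\Big|\int\gamma\,d\mu\Big|+\frac C{\sqrt n}\int\gamma^{1/2}d|\mu|+\frac Cn\int t^{-d/2}d|\mu|.\tag{5}$$

*Proof.* Put $K=K_\mu$ and $\xi=Y/\sqrt{f_X(X)}$. For a function $F$, we have
$$\mathbb E[\xi F(X)]=\int\varphi F,\qquad\mathbb E[\xi^2F(X)^2]\le\|g\|_\infty^2\int_{\mathcal D}F^2.$$
Since $\int\varphi\,(k_t*\varphi)=T-\gamma(t)$, we get $\mathbb E[T_{n,\mu}]=T-\int\gamma\,d\mu$.

The linear term in the Hoeffding decomposition of (1) is the centered empirical mean of $2\xi\,(K*\varphi)(X)$. As $\xi\varphi(X)=Yg_1(X)$, its $L^2$ distance to $\bar Z_n$ is at most $Cn^{-1/2}\|K*\varphi-\varphi\|_2$. Jensen's inequality gives $\|k_t*\varphi-\varphi\|_2^2\le2\gamma(t)$, and $\mu$ has mass one. This yields the second term of (5).

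The degenerate term has second moment at most $\binom n2^{-1}\|g\|_\infty^4|\mathcal D|\,\|K\|_2^2$, and $\|K\|_2\le\int(2t)^{-d/2}d|\mu|$. ∎

We use three known facts on tame functions.

- **(F1)** If $F\in\mathcal P_{\mathbb K}$ and $F(x,\cdot)$ is integrable for every $x$, then $x\mapsto\int F(x,y)dy$ belongs to $\mathcal P_{\mathbb K}$. See [3] for $\mathbb K=\mathbb Q$ and [2] in general.
- **(F2)** A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$ [8].
- **(F3)** Functions of $\mathcal P_{\mathbb R}$ are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Hence each is piecewise monotone along the lines parallel to an axis, with a number of pieces bounded independently of the line [8].

**Lemma A.2.** *Assume (A1) and (A2)$_{\mathbb K}$. Then $\gamma(t)\le Ct$, and for every $r\ge1$,*
$$\gamma(t)=\sum_{(s,l)}c_{s,l}\,t^s(\log t)^l+O(t^r),\qquad0<t\le1,\tag{6}$$
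*where the sum is finite, $s\in\mathbb K\cap[1,\infty)$ and $l\in\mathbb N$. Under (A1) and (A3), (6) holds with $r=\alpha$, integers $s\ge1$ and $l=0$.*

*Proof.* We have $\varphi(x)=\int G(x,w)dw$, where $G=g\sqrt{f_X}f_W$ is bounded, compactly supported and in $\mathcal P_{\mathbb K}$. By (F3), the variation of $G$ along the coordinate lines is uniformly bounded. Hence $\|\varphi(\cdot+u)-\varphi\|_1\le C|u|$. As $\varphi$ is bounded, $\gamma(t)\le Ct$.

By (F1), $\gamma$ belongs to $\mathcal P_{\mathbb K}$. By (F2), a positive globally subanalytic function of $t$ equals $t^a\psi(t^{1/q})$ near $0^+$, with $a\in\mathbb Q$, $q\in\mathbb N$, $\psi$ analytic and $\psi(0)>0$. Taking powers, logarithms, sums and products, we see that near $0^+$ the function $\gamma$ is a finite sum of terms $t^s(\log t)^l\psi(t^{1/q})$, with $s\in\mathbb K$ and $\psi$ analytic.

Expand each $\psi$ and collect equal monomials. This gives (6), apart from the condition $s\ge1$. That condition follows from $\gamma(t)\le Ct$, applied to the dominant monomial.

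Now assume (A3), and write $\mathcal D=\prod[a_i,b_i]$. Let $\Lambda(u)=\int\varphi(x)\varphi(x+u)dx$, an integral over the box $\mathcal D\cap(\mathcal D-u)$. For small $u$, substitute
$$x_i=a_i+\max(-u_i,0)+y_i(b_i-a_i-|u_i|),\qquad y\in[0,1]^d.$$
On each closed orthant, $x$ is affine in $u$ and the Jacobian is polynomial in $u$. So $\Lambda$ is Hölder with exponent $\alpha$ on each closed orthant near $0$. Taylor's formula in $\gamma(t)=T-\int k_1(v)\Lambda(tv)dv$ concludes the proof. ∎

*Proof of Theorem 3.1.* The measure (2) has mass one and total variation
$$\prod_{i\le N}\frac{2^{s_i}+1}{2^{s_i}-1}\le3^N=n^{o(1)}.$$
It is supported in $[h_n,2^Nh_n]$, and $2^Nh_n=n^{-1/d+o(1)}$. Its Mellin transform is
$$M_n(s)=h_n^s\prod_{i\le N}\frac{2^{s_i}-2^s}{2^{s_i}-1},\qquad\text{and}\qquad\int t^s(\log t)^ld\mu_n=M_n^{(l)}(s).$$

Take (6) with some $r>d/2$. For large $n$, each exponent $s$ in this finite sum occurs more than $l$ times among $s_1,\dots,s_N$, so that $M_n^{(l)}(s)=0$. The first term of (5) is then at most $n^{-r/d+o(1)}=o(n^{-1/2})$.

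In both cases of Lemma A.2, $\gamma(t)\le Ct^{1/2}$ on $(0,1]$. The second term is thus at most $n^{-1/2-1/(4d)+o(1)}$. The third is at most $C3^Nh_n^{-d/2}/n=C(n\log n)^{-1/2}$. The classical central limit theorem for $\bar Z_n$ finishes the proof. ∎

### A.2 Proof of Proposition 4.1

We first solve the obstacle problem.

**Lemma A.3.** *There are $b>0$ and a continuous function $H:\{\Re s\ge-d/2\}\to[0,1]$ with the following properties.*

1. *$H=1$ on the line $\Re s=-d/2$, $H=1/2$ on the two rays $\{1/2+iy:|y|\ge b\}$, and $H=0$ on $[1,\infty)$. It is harmonic on the remaining open set $\Omega$.*
2. *$H(\bar s)=H(s)$, and $H$ is nonincreasing in $\Re s$ and nondecreasing in $|\Im s|$. In particular $H\le1/2$ on $\{\Re s\ge1/2\}$.*
3. *$H$ is subharmonic on $\{\Re s>-d/2\}$.*
4. *$H(0)=\rho_d$.*

*Proof.* On the open first quadrant $Q$, with principal branches, define
$$s(\zeta)=-\frac d2+\frac{d+1}\pi\big(\zeta\sin\beta+\arctan(\zeta\tan\beta)\big),$$
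$$\Phi(\zeta)=1-\frac1\pi\Big(\arcsin\zeta+\arctan\frac{\zeta}{\cos\beta\sqrt{1-\zeta^2}}\Big).$$
Put $y_0=\cot\beta$ and $y_1=(y_0^2+\cos\beta/\sin^2\beta)^{1/2}$. Differentiation gives
$$s'(\zeta)=\frac{(d+1)\sin\beta}\pi\,\frac{\zeta^2+y_1^2}{\zeta^2+y_0^2},\qquad\frac{\Phi'(\zeta)}{s'(\zeta)}=-\frac1{(d+1)\sin\beta\,\sqrt{1-\zeta^2}}.\tag{7}$$
Since $\Im s'<0$ on the convex set $Q$, the map $s$ is injective. The choice of $\beta$ gives $s(1)=1$. With $b=\Im s(iy_1)>0$, the boundary values are as follows.

| Part of $\partial Q$ | Image under $s$ | Value of $\Re\Phi$ |
|---|---|---|
| $(0,1)$ | $(-d/2,1)$ | $\Phi$ is real |
| $[1,\infty)$ | $[1,\infty)$ | $0$ |
| $iy$, $0<y<y_0$ | upper half of the line $\Re s=-d/2$ | $1$ |
| $iy$, $y_0<y<y_1$ | left bank of the upper ray, downwards | $1/2$ |
| $iy$, $y>y_1$ | right bank of the upper ray, upwards | $1/2$ |

The map $s$ sends $Q$ into $\{\Re s>-d/2,\ \Im s>0\}$ and tends to infinity at $iy_0$ and at $\infty$. It therefore maps $Q$ onto the upper half of $\Omega$.

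Define $H(s(\zeta))=\Re\Phi(\zeta)$ and extend it by $H(\bar s)=H(s)$. Both terms in the bracket of $\Phi$ have real part in $(0,\pi/2)$, so $0\le H\le1$. By reflection, $H$ is harmonic across $(-d/2,1)$. This proves 1.

For $\zeta\in Q$, the number $(1-\zeta^2)^{-1/2}$ lies in $Q$. By (7), $\partial H/\partial\Re s<0$ and $\partial H/\partial\Im s>0$ on the upper half of $\Omega$. This proves 2.

On $[1,\infty)$, $H$ is minimal, so the submean inequality holds there. On the banks of the upper ray, (7) gives
$$\frac{\partial H}{\partial\Re s}=-\frac1{(d+1)\sin\beta\,\sqrt{1+y^2}}.$$
The parameter $y$ is larger on the right bank than on the left bank. So this derivative jumps upwards across the ray, and the distributional Laplacian of $H$ is nonnegative there. The lower ray is symmetric, and the two tips are removable because $H$ is continuous. This proves 3.

Finally, $s(z_d)=0$ and $\Phi(z_d)=\rho_d$. ∎

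*Proof of Proposition 4.1.* Write $H_d$ for the function of Lemma A.3. By 1 and 2, $H_{d+1}\le H_d$ on the boundary of the domain $\Omega$ attached to $d$. The maximum principle for bounded subharmonic functions gives $\rho_{d+1}\le\rho_d$.

Similarly, compare $H_5$ with $\frac2\pi\Re\arccos\frac{2s+5}7$. This function is bounded and harmonic on the half-plane minus $[1,\infty)$, and it has the same boundary values there as $H_5$. Hence $\rho_5\le\frac2\pi\arccos\frac57<\frac12$, because $50>49$.

It remains to treat $d=4$. On $(0,1)$, $\Phi$ decreases and $s$ increases, and $\Phi(z_*)=1/2$ at $z_*^2=\cos\beta/(1+\cos\beta)$. So $\rho_4>1/2$ if and only if $s(z_*)>0$. With $\lambda=\arccos(2\cos\beta-1)$, we have $z_*\sin\beta=\frac12\sin\lambda$ and $z_*\tan\beta=\tan\frac\lambda2$. The condition becomes $\lambda+\sin\lambda>4\pi/5$.

Now $1.02+\sin1.02<1.873<3\pi/5$, so $\beta>1.02$. Then $2\cos\beta-1<0.047<\cos1.52$, so $\lambda>1.52$. Finally $1.52+\sin1.52>2.518>4\pi/5$.

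As $d\to\infty$, $\beta$ tends to the root $\beta_\infty$ of $x+\sin x=\pi/2$. Subtracting the two equations that define $\beta$ and $z_d$ gives
$$1-z_d\sim\frac{\pi}{d\,\sin\beta_\infty(1+\cos\beta_\infty)}.$$
By (4), $d\rho_d^2\to\frac2\pi\cot(\beta_\infty/2)$. ∎

### A.3 Proof of Theorem 4.2

We may assume $\rho_d<\rho\le1/2$. Suppose that the root mean squared error of (3) is $O(n^{-\rho})$ at every code satisfying (A2)$_{\mathbb R}$. We will deduce that $\rho\le\rho_d$.

**Step 1: three bounds on an operator.** Set $A_{j'j}=A_{jj'}$ and
$$R_n(x,x')=\frac12\sum_{j\ne j'}\mathbb E[A_{jj'}\mid X_j=x,\ X_{j'}=x'].$$
This kernel is symmetric, and we also write $R_n$ for its integral operator. We claim that it is well defined for large $n$ and that, for every bounded $u\in\mathcal P_{\mathbb R}$ on $[0,1]^d$,
$$\|R_n\|_2=O(n^{1-\rho}),\qquad\|R_nu\|_2=O(n^{1/2-\rho}),\qquad\int u\,(R_nu-u)=O(n^{-\rho}).\tag{8}$$

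Consider the code $w+u(x)$. Put $u_j=u(X_j)$ and $B_j=\sum_{j'\ne j}A_{jj'}u_{j'}$. Given $(X_1,\dots,X_n)$, the centered part of $\widehat T_n$ is
$$\sum_j(A_j+2A_{jj}u_j+B_j)W_j+\sum_jA_{jj}\big(W_j^2-\tfrac13\big)+\sum_{j<j'}A_{jj'}W_jW_{j'},$$
and all its summands are orthogonal. The case $u=0$ gives
$$\sum_j\mathbb E[A_j^2]+\sum_{j\le j'}\mathbb E[A_{jj'}^2]=O(n^{-2\rho}).$$
The general case then gives $\sum_j\mathbb E[B_j^2]=O(n^{-2\rho})$. Since $R_nu(x)=\frac12\sum_j\mathbb E[B_j|X_j=x]$, the first two bounds in (8) follow from the Jensen and Cauchy-Schwarz inequalities.

For the third bound, consider the codes
$$w+u(x),\qquad w-u(x),\qquad w+u(x)\operatorname{sgn}(|w|-\tfrac12).$$
Their values of $T$ are $\|u\|_2^2$, $\|u\|_2^2$ and $0$. All three have $\mathbb E[Y^2|X]=u(X)^2+1/3$. So the average of the first two expectations of $\widehat T_n$, minus the third, equals $\int u\,R_nu$. Each of the three biases is $O(n^{-\rho})$, which proves (8).

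**Step 2: a holomorphic family.** Fix $\delta\in(0,1/4)$, $\varepsilon>0$ and $L>d+2$. For $\Re\theta>-1/2$ and $c\in[1/4,3/4]^d$, let
$$v_\theta(x)=\frac{(1-16|x|^2)_+^\theta}{\Gamma(\theta+1)},\qquad v_{\theta,c}=v_\theta(\cdot-c),\qquad F_{n,c}(\theta)=\int v_{\theta,c}\,(R_nv_{\delta,c}-v_{\delta,c}).$$
The map $\theta\mapsto v_\theta$ is holomorphic with values in $L^2$. So $F_{n,c}$ is holomorphic and, by (8), it is $O(n^{1/2-\rho})$ on compact sets. For each real $\theta\ge0$, applying (8) to $u=v_{\theta,c}\pm v_{\delta,c}$ and polarizing gives $F_{n,c}(\theta)=O(n^{-\rho})$.

**Step 3: from pointwise to uniform bounds.** Fix $c$ and set
$$\psi_n=\max\{\log|F_{n,c}|/\log n,\,-\rho\}.$$
These functions are subharmonic. For large $n$ they are at most $1$ on the closed disc with diameter $[0,L+1]$, and they converge pointwise to $-\rho$ on this diameter.

In each half-disc, bound $\psi_n$ by the harmonic extension of its boundary values. Bounded convergence gives $\limsup\psi_n\le-\rho+(1+\rho)\omega$, where $\omega$ is the harmonic measure of the semicircle. Thus $\limsup\psi_n\le-\rho+\varepsilon/2$ on an open neighborhood of $[\delta,L]$.

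Hartogs' lemma [11, Theorem 1.6.13] states that, for subharmonic functions that are locally uniformly bounded above, such a pointwise bound holds uniformly on compact sets up to any $\varepsilon$. Together with (8), this shows that for all $n\ge n(c)$,
$$\max_{\theta\in[\delta,L]}|F_{n,c}(\theta)|\le n^{-\rho+\varepsilon},\qquad\|R_nv_{\delta,c}\|_2\le n^{1/2-\rho+\varepsilon}.\tag{9}$$

For each large $n_0$, the set of $c$ that satisfy (9) for all $n\ge n_0$ is closed, because translations are continuous in $L^2$. By Baire's theorem, one of these sets contains a ball. Let $\nu$ be a smooth probability density supported in that ball.

**Step 4: analytic continuation.** Let
$$E_\theta(x,x')=\int\nu(c)\,v_\theta(x-c)\,v_\delta(x'-c)\,dc,$$
whose Fourier transform is $\hat v_\theta(\xi)\hat v_\delta(\xi')\hat\nu(\xi+\xi')$. By [17, Chapter IV, Theorem 4.15],
$$\hat v_\theta(\xi)=4^{-d}\pi^{-\theta}|\xi/4|^{-d/2-\theta}J_{d/2+\theta}(\pi|\xi|/2).$$
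This expression is entire in $\theta$. By the standard asymptotics of Bessel functions, it is bounded by $C(1+|\xi|)^{-(d+1)/2-\Re\theta}$, locally uniformly in $\theta\in\mathbb C$.

Write $s=\theta+\delta+1$. Use $1+|\xi|\le(1+|\xi'|)(1+|\xi+\xi'|)$ and the rapid decay of $\hat\nu$ to get
$$\iint|\hat v_\theta(\xi)\hat v_\delta(\xi')\hat\nu(\xi+\xi')|^2d\xi\,d\xi'\le C\int(1+|\xi|)^{-2d-2\Re s}d\xi.$$
Hence $E_{s-1-\delta}$ extends to a holomorphic function with values in $L^2(\mathbb R^{2d})$ on the half-plane $\Re s>-d/2$. On the other hand, the Beta integral gives
$$\frac1{\Gamma(s)}\int v_{s-1-\delta}\,v_\delta=\frac{4^{-d}\pi^{d/2}}{\Gamma(s-\delta)\Gamma(1+\delta)\Gamma(s+d/2)}=:I(s).$$
The function $I$ is entire and $I(0)\ne0$. Extending $R_n$ by zero, define
$$G_n(s)=\frac1{\Gamma(s)}\iint R_n\,E_{s-1-\delta}-I(s),\qquad\Re s>-d/2.$$
This function is holomorphic, and $G_n(0)=-I(0)$ does not depend on $n$. For $\Re s>1/2+\delta$, we have
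$$G_n(s)=\frac1{\Gamma(s)}\int\nu(c)\,F_{n,c}(s-1-\delta)\,dc.$$

**Step 5: the maximum principle.** By (8) and (9), for $|s|\le L$ and large $n$,
$$|G_n(s+2\delta)|\le Cn^{-\rho+\varepsilon}\times\begin{cases}n&\text{if }\Re s\ge-d/2,\\ n^{1/2}&\text{if }\Re s\ge1/2,\\ 1&\text{if }s\in[1,L].\end{cases}$$
Let $\omega_L(s)=\log|s+d|/\log(L-d)$. On the half-plane $\Re s\ge-d/2$, it is harmonic and nonnegative, and it is at least $1$ where $|s|=L$. Therefore
$$\log|G_n(s+2\delta)|\le\log C+\big(H(s)+\omega_L(s)-\rho+\varepsilon\big)\log n$$
on the boundary of $\Omega\cap\{|s|<L\}$. The left side is subharmonic and the right side is harmonic, so the inequality also holds inside.

Take $s=-2\delta$, divide by $\log n$ and let $n\to\infty$. We obtain
$$\rho\le H(-2\delta)+\frac{\log d}{\log(L-d)}+\varepsilon.$$
Letting $\delta,\varepsilon\to0$ and $L\to\infty$ gives $\rho\le H(0)=\rho_d$, a contradiction. ∎

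### A.4 Construction of the kernel of Theorem 5.1

We use Hörmander's theorem [11, Theorem 4.4.2] in one variable. Let $\phi$ be subharmonic on an open set $\Pi\subset\mathbb C$, and let $\int_\Pi|F|^2e^{-\phi}<\infty$. Then the equation $\bar\partial U=F$ has a solution with
$$\int_\Pi|U|^2e^{-\phi}(1+|s|^2)^{-2}\le\int_\Pi|F|^2e^{-\phi}.$$

**Step 1: the Mellin transform.** For $\varepsilon\in(0,1/10)$, let
$$\Pi=\{\Re s>-d/2-3\varepsilon\},\qquad\Psi(s)=H(s+3\varepsilon)-\varepsilon\Re s.$$
By Lemma A.3, $\Psi$ is subharmonic on $\Pi$. Put $\Psi_0=\min_{|s|\le\varepsilon}\Psi(s)$ and $\Psi_1(s)=\sup_{|z-s|<\varepsilon}\Psi(z)$. Since $H$ is continuous, we can fix $\varepsilon$ so small that
$$\Psi_0\ge\rho_d-\eta/3,\qquad H(1+2i\varepsilon)\le\eta/3,\qquad\varepsilon(d/2+3\varepsilon)\le\eta/3.$$
Property 2 of Lemma A.3 then gives
$$\Psi_1(s)-\Psi_0\le-\rho_d+\eta+\begin{cases}1&\text{if }\Re s\ge-d/2-2\varepsilon,\\ 1/2&\text{if }\Re s\ge1/2-\varepsilon,\\ 0&\text{if }\operatorname{dist}(s,[1,\infty))\le\varepsilon.\end{cases}\tag{10}$$
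Since $0\le H\le1$, we also have $\Psi_1(s)-\Psi_0\le2-\varepsilon\Re s$.

Let $\chi$ be smooth, supported in $\{|s|\le\varepsilon\}$ and equal to $1$ near $0$. Apply Hörmander's theorem with
$$F=\bar\partial\chi,\qquad\phi=2\Psi\log n+2\log|s|.$$
The solution $U$ is holomorphic near $0$, where $|s|^{-2}$ is not integrable, so $U(0)=0$. Thus $M=\chi-U$ is holomorphic on $\Pi$, $M(0)=1$, and
$$\int_\Pi|M|^2n^{-2\Psi}(1+|s|^2)^{-3}\le Cn^{-2\Psi_0}.$$
The mean value inequality on discs of radius $\varepsilon$ gives $|M(s)|\le C(1+|s|)^3n^{\Psi_1(s)-\Psi_0}$ for $\Re s\ge-d/2-2\varepsilon$. Set
$$M_n(s)=\frac{M(s)+\overline{M(\bar s)}}2\,\Big(1+\frac s{2d}\Big)^{-5}.$$
Then $M_n(0)=1$, $M_n$ is real on the real axis, and
$$|M_n(s)|\le C(1+|s|)^{-2}\,n^{\Psi_1(s)-\Psi_0},\qquad\Re s\ge-d/2-2\varepsilon.\tag{11}$$

**Step 2: the measure.** For $t>0$, define
$$m_n(t)=\frac1{2\pi}\int_{\mathbb R}M_n(a+iy)\,t^{-a-iy}\,dy.$$
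This number is real. By (11) and Cauchy's theorem, it does not depend on $a\ge-d/2-2\varepsilon$.

We have $|m_n(t)|\le Cn^2(tn^\varepsilon)^{-a}$. Letting $a\to\infty$ shows that $m_n(t)=0$ for $t>n^{-\varepsilon}$. The choices $a=-d/2-\varepsilon$ and $a=1/2-\varepsilon$ give, by (10),
$$|m_n(t)|\le Cn^{1-\rho_d+\eta}\,t^{d/2+\varepsilon},\qquad|m_n(t)|\le Cn^{1/2-\rho_d+\eta}\,t^{-1/2+\varepsilon}.$$

Let $\mu_n(dt)=m_n(t)\,dt/t$. By Fourier inversion, $\int t^sd\mu_n=M_n(s)$ for $\Re s\ge-d/2$. In particular $\mu_n$ has mass one. Moreover,
$$\int t^{-d/2}d|\mu_n|\le Cn^{1-\rho_d+\eta},\qquad\int t^{1/2}d|\mu_n|\le Cn^{1/2-\rho_d+\eta}.\tag{12}$$

**Step 3: the error.** By (12) and $\gamma(t)\le Ct$, the last two terms of (5) are $O(n^{-\rho_d+\eta})$.

For the first term, use (6) with $r=1/2+1/(2\varepsilon)$. By (10), (11) and Cauchy's estimates, each monomial contributes
$$c_{s,l}\,M_n^{(l)}(s)=O(n^{-\rho_d+\eta}).$$
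Since $\mu_n$ is supported in $(0,n^{-\varepsilon}]$, the remainder contributes at most
$$C\int t^rd|\mu_n|\le Cn^{-1/2}\int t^{1/2}d|\mu_n|\le Cn^{-\rho_d+\eta}.$$
This proves the bound of Theorem 5.1. The two consequences follow from Proposition 4.1. ∎
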